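# Convex output-feedback model predictive control with online multipliers under norm-bounded and polytopic uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output-feedback model predictive control (MPC) with integral quadratic constraints (IQCs) relies on multipliers and an estimator that are fixed offline. We remove this restriction for robustly pre-stabilized linear systems with any number of norm-bounded dynamic and polytopic uncertainty blocks. We admit all blockwise IQCs that remain valid in a higher-dimensional version of the uncertainty, which includes the usual static and dynamic scalings. The best output bound that the S-procedure can derive from these IQCs and all measurements is given, without loss, by a linear matrix inequality that is jointly affine in the planned inputs and transformed multipliers. The resulting MPC solves one semidefinite program per step, of size polynomial in the data record and the horizon. Given a constraint margin, it is recursively feasible and satisfies the constraints, and with a quadratic input cost it is input-to-state stable. If all blocks are time-invariant and the constrained outputs are measured, the tube along any bounded applied input shrinks to a multiple of the disturbance bound, without persistent excitation. For a repeated slope-restricted nonlinearity, the planning problem is NP-hard.

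## I. Introduction

Integral quadratic constraints (IQCs) [2], [3] allow model predictive control (MPC) to enforce constraints despite unmodeled dynamics. In the output-feedback scheme of Schwenkel, Köhler, Müller and Allgöwer [1], a feedback, an estimator and the IQC multipliers are designed offline. They determine a tube whose radius depends on the planned input. The best multipliers, however, depend on the plan and on what has been measured. Optimizing them online looks difficult, because they multiply the planned inputs in the robustness certificate. Inverting the multipliers is the usual remedy for such products, but estimation is convex in the original multipliers.

We show that the joint problem has an equivalent convex formulation. We assume a fixed, robustly stabilizing feedback and norm-bounded or polytopic blocks, and we admit every *dimension-free* IQC of each block (Definition 2). The idea is to describe the past by the system and the future by its adjoint. This yields a linear matrix inequality (LMI) in the planned inputs and new multipliers, whose value equals the best bound over all such IQCs. It leads to an MPC scheme that needs no estimator design and no offline choice of multipliers for the tube.

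The resulting tube adapts to the data. For one norm-bounded block under a small-gain condition, it is exact when there are no disturbances and the initial state is known. For any number of time-invariant blocks and measured constrained outputs, its asymptotic width along the applied input is proportional to the disturbance bound, whatever the input amplitude. Finally, we show that some restriction on the uncertainty is needed, since planning is NP-hard for repeated slope-restricted nonlinearities.

*Related work.* The IQC tubes in [1], [4] use offline multipliers, and the feedback is designed iteratively [5]. Robust estimation is convex in the multipliers [1], [6], and robust feedforward design is convex after dualization [7]. The closest structural result known to us is Scherer's convex synthesis for plants with no uncertainty in the control channel [8], and our use of the adjoint is in the same spirit. Here the split is made in time. It passes through each uncertainty block, and the past is constrained by recorded data.

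With state measurements, multipliers are optimized online in [9], and by alternating two semidefinite programs (SDPs) in [10]. Joint estimation and min-max MPC leads to a quadratic matrix inequality in [11] and to a nonlinear min-max problem in [12]. Adaptive schemes such as [13], [14] shrink their tubes by explicitly identifying finitely many parameters. Exact reachable sets under one IQC are studied in [15].

Several of our tools are known. Operator-valued uncertainties explain multiplier tests in [16]. Lemma 1 is a form of the model validation tests in [17]. The interpolation conditions for contractions are from [18], and such conditions are used for worst-case analysis of given controllers in [19]. The stability argument follows [20], and the determinant argument for Theorem 4 follows [21].

*Outline.* Section II states the problem, and Section III contains the main result. Section IV presents the MPC scheme. Section V bounds the size of the tube, Section VI treats slope restrictions, and Section VII discusses implementation. The longer proofs are collected in the Appendix.

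*Notation.* We write $[a;b]$ for vertical stacking and $\mathbb I_{[a,b]}$ for the integers in $[a,b]$. Inequalities between vectors are componentwise. For matrices, $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, $\|X\|$ is the Frobenius norm, and $\|X\|_2$ is the operator norm. A quadratic form $v^\top Mv$ is evaluated on a matrix $v$ as $\langle v,Mv\rangle$, which depends only on the Gram matrix $vv^\top$.

## II. Problem Setup

Consider the well-posed interconnection of

$$
\begin{aligned}
x_{k+1}&=Ax_k+B_pp_k+B_dd_k+B_uu_k,\\
q_k&=C_qx_k+D_{qp}p_k+D_{qd}d_k+D_{qu}u_k,\\
z_k&=C_zx_k+D_{zp}p_k+D_{zd}d_k+D_{zu}u_k,\\
y_k&=C_yx_k+D_{yd}d_k
\end{aligned}\tag{1}
$$

with uncertainty blocks $p^i=\Delta^i(q^i)$, $i\in\mathbb I_{[1,m]}$. As in [1], the plant is already closed by a fixed dynamic output feedback $K$, whose state is part of $x$. The MPC adds the input $u_k\in\mathbb R^{n_u}$ after measuring $y_k$, and it must ensure $z_k\le1$. We know that $\|d_k\|\le\gamma_d$ for $k\ge0$ and that $x_0=\hat x_0+Fd_{-1}$ with $\|d_{-1}\|\le1$. Put $\gamma_{-1}=1$ and $\gamma_k=\gamma_d$ for $k\ge0$.

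**Assumption 1.** For a given $\rho\in(0,1)$, each block has one of the following types and is declared time-invariant or time-varying.

- **(N)** $\Delta^i$ is causal and, for all inputs and all $T$,
$$\sum_{k=0}^T\rho^{-2k}\big(\|q^i_k\|^2-\|p^i_k\|^2\big)\ge0.\tag{2}$$
A time-invariant block is linear and time-invariant (LTI). A time-varying block may also be nonlinear.
- **(P)** $p^i_k=\Delta^i_kq^i_k$, where $\Delta^i_k$ lies in the convex hull of known matrices $V_1,\dots,V_{n_V}$. For a time-invariant block, $\Delta_k^i$ is constant.

Type (P) covers uncertain parameters and scalar sector-bounded nonlinearities. It also covers bounded delays if a delay line is added to $x$.

To specify the admitted IQCs, we let signals have several columns. Give each block of type (N) a scalar state $\zeta^i$, and set $r^i_k=[\zeta^i_k;q^i_k]$ and $s^i_k=[\zeta^i_{k+1}/\rho;\,p^i_k]$. For type (P), set $r^i=q^i$ and $s^i=p^i$. With $\chi=[x;\zeta]$, the first three equations of (1) become

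$$[\chi_{k+1};\,r_k;\,z_k]=\Theta\,[\chi_k;\,s_k;\,d_k;\,u_k]\tag{3}$$

for a constant matrix $\Theta$. Let $D$ be its block from $s$ to $r$.

**Definition 1.** A *lifted uncertainty* of width $\kappa$ acts on signals with $\kappa$ columns by $s^i_k=U^i_k(r^i_k)$.

- For type (N), $U^i_k$ is a linear contraction in the Frobenius norm.
- For type (P), $U^i_k(r)=\sum_vV_vrE_v$, where $E_v\succeq0$ and $\sum_vE_v=I_\kappa$.

For a time-invariant block, $U_k^i$ does not depend on $k$. A *lifted trajectory* is a solution with $\zeta_0=0$.

Throughout, $e$ is a row of unit norm with $\kappa$ entries, and $U_k$ collects the maps $U_k^i$. On a finite horizon, every real trajectory multiplied by $e$ is a lifted trajectory for large enough $\kappa$ (Lemma 1).

**Definition 2.** A quadratic form $\Pi$ in $(q^i_k,p^i_k)_{k\in\mathbb I_{[0,T]}}$ is a *dimension-free IQC* of block $i$ if it is nonnegative on all lifted trajectories of that block.

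The scalings for full dynamic blocks in [3], [5] are dimension-free, with any filter and terminal cost, because they hold for blocks of every size. So are vertex multipliers that are concave in $p$ (Lemma 2). So is every valid IQC for one constant repeated real parameter, as diagonalizing $E_1$ shows. The forms may also vary with time.

**Assumption 2.** There is a constant $c$ such that, for every lifted uncertainty of any width, $\|(I-DU_k)^{-1}\|_2\le c$ and every solution of (3) satisfies

$$\|[\chi_k;z_k;y_k]\|\le c\Big(\rho^k\|\chi_0\|+\sum_{j=0}^k\rho^{k-j}\big(\|d_j\|+\|u_j\|\big)\Big).\tag{4}$$

**Remark 1.** Assumption 2 holds if $K$ satisfies [1, Assumption 2] with dimension-free IQCs. Those matrix inequalities apply column by column. Since they are strict, they tolerate any additional input with a large enough weight. Summing them and using the IQCs bounds the weighted energy of $x$ and $p$ by that of the inputs and the initial state. A nonzero $\zeta_0$ only adds to $p$ an input of weighted energy at most $\|\zeta_0\|^2$. Superposition then gives (4), and the same estimate at $k=0$ bounds the inverse.

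## III. Tube construction

We first define the best IQC bound and then convexify it. Fix $t\le T$ and a vector $\omega$. At time $t$, the inputs $u_0,\dots,u_{t-1}$ and measurements $y^{\rm m}_0,\dots,y^{\rm m}_t$ are known, while $u_t,\dots,u_T$ are planned.

Let $h^{\rm IQC}$ be the infimum of all $\beta$ for which there are dimension-free IQCs $\Pi^i$ and weights $\tau_k\ge0$ such that

$$\beta-\omega^\top z_T\ \ge\ \sum_{i=1}^m\Pi^i(q^i,p^i)+\sum_{k=-1}^T\tau_k\big(\gamma_k^2-\|d_k\|^2\big)\tag{5}$$

for all real $(d,p)$ with which (1) reproduces the measurements. No estimator appears, because (5) uses all data directly. Since $q$ depends on $u$, condition (5) is in general not jointly convex in $u$ and $\Pi^i$.

Call a lifted trajectory *consistent* if its inputs are $u_ke$ and

$$x_0=\hat x_0e+Fd_{-1},\qquad \|d_k\|\le\gamma_k,\qquad y_k=y_k^{\rm m}e\quad(k\le t).$$

Let $h_{T|t}(\omega,u)$ be the supremum of $\omega^\top z_Te^\top$ over consistent trajectories of all widths. These numbers describe our tube.

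For the convex formulation, take the free variables

$$\xi=[e;\ d_{-1};\dots;d_T;\ s_0;\dots;s_{t-1};\ b_t;\dots;b_T],$$

where $b_k$ has the size of $r_k$. Running (3) forward from $\chi_0=[\hat x_0e+Fd_{-1};0]$ with inputs $u_ke$ gives $\chi_t$, $r_0,\dots,r_{t-1}$ and $y_0,\dots,y_t$. For the future we run the adjoint backward:

$$[\eta_k;\,a_k;\,f^d_k;\,f^u_k]=\Theta^\top[\eta_{k+1};\,b_k;\,\omega_ke],\qquad k\in\mathbb I_{[t,T]}.\tag{6}$$

Here $\eta_{T+1}=0$, $\omega_T=\omega$, and $\omega_k=0$ for $k<T$. All these signals are linear in $\xi$, with coefficients that do not depend on the planned inputs. The plan enters only the quadratic form

$$\ell_u(\xi)=\langle\eta_t,\chi_t\rangle+\sum_{k=t}^T\big(\langle f^d_k,d_k\rangle+\langle f^u_k,u_ke\rangle\big),\tag{7}$$

and it does so affinely.

Each block has *forward pairs* $(r^i_k,s^i_k)$ for $k<t$ and *adjoint pairs* $(a^i_k,b^i_k)$ for $k\ge t$. All pairs of a time-invariant block form one *group*. For a time-varying block, each pair is its own group. With sums restricted to the group and the index $i$ omitted, a group of type (N) has the multipliers

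$$
\begin{aligned}
\sigma={}&\sum_{j,k<t}\Lambda_{jk}\big(\langle r_j,r_k\rangle-\langle s_j,s_k\rangle\big)+\sum_{j,k\ge t}\tilde\Lambda_{jk}\big(\langle a_j,a_k\rangle-\langle b_j,b_k\rangle\big)\\
&+\sum_{j<t\le k}\Xi_{jk}\big(\langle s_j,a_k\rangle-\langle r_j,b_k\rangle\big),
\end{aligned}\tag{8a}
$$

where $\Lambda\succeq0$, $\tilde\Lambda\succeq0$, and $\Xi$ is free.

For a group of type (P), stack its $r_j$ and $a_k$ into $\mathbf r$, and its $s_j$ and $b_k$ into $\mathbf s$. Let $W_v$ be block diagonal, with one block $V_v$ per forward pair and one block $V_v^\top$ per adjoint pair. The multipliers are

$$\sigma=\big\langle[\mathbf r;\mathbf s],M[\mathbf r;\mathbf s]\big\rangle,\qquad M_{22}\preceq0,\qquad [I;W_v]^\top M[I;W_v]\succeq0\ \ \forall v,\tag{8b}$$

with $M$ symmetric. The cross terms between forward and adjoint pairs express that the same uncertainty acts in the past and in the future.

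For a single column $\xi$, regard $e$ as a scalar variable, and let $\mathcal V$ be the subspace on which $y_k=y_k^{\rm m}e$ for all $k\le t$. Our condition is

$$\beta e^2-\ell_u(\xi)-\sum_{\text{groups }g}\sigma_g(\xi)-\sum_{k=-1}^T\tau_k\big(\gamma_k^2e^2-\|d_k\|^2\big)\ge0\qquad\forall\xi\in\mathcal V.\tag{9}$$

In a basis of $\mathcal V$, this is an LMI in $\beta$, $\tau\ge0$, the multipliers (8) and the planned inputs *jointly*. Its size is polynomial in $T$, the signal dimensions and the number of vertices. For given $u$, let $h^{\rm LMI}$ be the infimum of the feasible $\beta$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let the data be generated by (1). For all $t\le T$, all $\omega$ and all planned inputs,

$$h^{\rm IQC}=h_{T|t}(\omega,u)=h^{\rm LMI}.\tag{10}$$

The supremum defining $h_{T|t}$ is attained. If the planned inputs are applied, the true output satisfies $\omega^\top z_T\le h_{T|t}(\omega,u)$.

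Thus the plans that admit a certificate (5) with $\beta<1$ are exactly those that satisfy (9) with some $\beta<1$.

**Remark 2.** Suppose the IQCs in [1] are dimension-free and the initial error bounds there cover the whole set of initial states. The proofs of [1, Theorems 2 and 4] use linear equations, quadratic inequalities and convexity, all of which carry over to lifted signals. Their tube therefore contains every consistent lifted trajectory. By (10), our constraint tightening is never larger, for any estimator, multipliers and interpolation weights chosen in [1].

## IV. Robust model predictive control scheme

Let $\mathbb U$ be a polytope that contains $0$, with $\|u\|\le\bar u$ on $\mathbb U$ and $\bar u>0$. Let $\bar x$ be a bound on $\bar x_0\triangleq\|\hat x_0\|+\|F\|_2$. We need a margin at the origin.

**Assumption 3.** There is $\mu>0$ such that every lifted trajectory with $x_0=0$, $u=0$ and $\|d_k\|\le\gamma_d$ satisfies $z_ke^\top\le1-\mu$ for all $k$.

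This holds if $\gamma\gamma_d<1$, where $\gamma$ is the peak-to-peak bound of [1] obtained with dimension-free IQCs. Given a horizon $N$, choose $N_c\ge N$ such that

$$c\rho^{N_c-N}\big(\bar x+\bar u/(1-\rho)\big)<\mu .$$

A plan at time $t$ consists of $u_{k|t}\in\mathbb U$ for $k\in\mathbb I_{[t,t+N-1]}$, followed by zeros. The scheme applies $u_t=u_{t|t}$ from

$$
\begin{aligned}
\min\ & J_t(u_{\cdot|t})\\
\text{s.t. }&\text{(9) holds with some }\beta<1\text{, for every }T\in\mathbb I_{[t,t+N_c-1]}\\
&\text{and every standard unit vector }\omega .
\end{aligned}\tag{11}
$$

Each pair $(T,\omega)$ has its own multipliers. For a convex quadratic $J_t$, problem (11) is a single SDP. The *shifted plan* is the remainder of the previous plan.

**Theorem 2.** Let Assumptions 1–3 hold, and let (11) be feasible at $t=0$.

1. Whichever feasible plans are selected, (11) stays feasible and $z_t\le1$ for all $t$.
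2. Let $J_t=\sum_k\|u_{k|t}\|^2$. Select the zero plan when it is feasible, and otherwise a feasible plan that costs no more than the shifted one. Then $u_t=0$ after finitely many steps, and
$$\|x_t\|\le C\rho^t\big(\|\hat x_0\|+\|F\|_2\big)+\frac{c}{1-\rho}\sup_{k\ge0}\|d_k\|,\tag{12}$$
where $C$ depends only on $c,\rho,\mu,N,\bar u,\bar x$.

Any minimizer obeys the selection rule in part 2. Part 1 also allows tracking costs and safety filters, for which the input does not vanish.

## V. Size of the tube

Theorem 1 compares (9) with other certificates. The lifted worst case can still exceed the real one. We now bound the difference in two situations.

**Theorem 3.** Let Assumptions 1 and 2 hold with a single block, of type (N). Suppose the nominal map from $p$ to $q$ in (1) has $\rho^{-k}$-weighted $\ell_2$-gain at most one. Let $\|\omega\|=1$ and

$$\varepsilon_k=c\big(\rho^k\|F\|_2+\gamma_d/(1-\rho)\big).$$

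Then some real uncertainty of the declared class has a trajectory with $x_0=\hat x_0$, $d=0$ and input $u$ such that

$$\|y_k-y_k^{\rm m}\|\le\varepsilon_k\quad(k\le t),\qquad \omega^\top z_T\ge h_{T|t}(\omega,u)-\varepsilon_T .$$

In particular, if $F=0$ and $\gamma_d=0$, then $h_{T|t}$ is the exact worst case over all real uncertainties that explain the data.

The second result allows any number of blocks. For an applied input sequence $u$, a unit vector $\omega$ and a prediction depth $j\ge0$, the width of the tube is

$$w_t=h_{t+j|t}(\omega,u)+h_{t+j|t}(-\omega,u).$$

**Theorem 4.** Let Assumptions 1 and 2 hold, and let all blocks be time-invariant. Suppose that $z=H_yy+H_dd+H_uu$ holds identically in (1). Define

$$c_1=2\|H_d\|_2+\frac{2c}{1-\rho},\qquad c_2=2c\Big(\bar x+\frac{\bar u}{1-\rho}\Big).$$

For every applied input with $\|u_k\|\le\bar u$,

$$\limsup_{t\to\infty}w_t\le2c_1\gamma_d.\tag{13}$$

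Moreover, for every integer $n\ge1$,

$$w_t\le\big(1+\sqrt{6nn_u}\big)\big(c_1\gamma_d+c_2\rho^n\big)\tag{14}$$

holds for all but at most $n+(j+1)\,nn_u\log_2(n\rho^{-2n})$ instants $t$.

The condition on $z$ covers constraints on noisily measured outputs. It also covers the plant input, if the known state of $K$ is appended to $y$.

The radius in [1] grows with the nominal input of the uncertainty, whatever has been measured. In contrast, (13) does not depend on $\bar u$. If $\gamma_d=0$, the thresholds in (14) decay geometrically while the counts grow quadratically in $n$. Hence $\sum_tw_t$ is then bounded uniformly over all such inputs. No excitation condition or identification step is involved.

## VI. Slope-restricted nonlinearities

The IQC framework also covers slope restrictions. Unless P = NP, Theorem 1 has no efficient counterpart for them. Let $p$ be obtained by applying one unknown 1-Lipschitz function $\varphi$, with $\varphi(0)=0$, to each entry of $q$. The incremental inequalities

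$$(q_a-q_b)^2-(p_a-p_b)^2\ge0$$

between entries $a$ and $b$ are then valid IQCs [22].

**Theorem 5.** For this class, it is NP-hard to decide whether some $u_0$ guarantees $z_0\le1$, even with known $x_0$, no disturbance and $D_{qp}=0$. It is also NP-hard to decide whether some $u_0$ has certificates (5) with $\beta=1$ built from the incremental inequalities.

*Proof.* Take a 3-SAT formula with three literals per clause, and one input $u_i$ per variable. Let $x_0=1$ and $q=[u;-u;x;-x]$. For each variable $i$ and clause $C$, define the outputs

$$z_i=2\big(\varphi(u_i)+\varphi(-u_i)-\varphi(x)-\varphi(-x)\big),\qquad z_C=-\tfrac12\sum_{i\in C}\pm u_i,$$

where the plus sign is used for positive literals.

A satisfying assignment $u_i\in\{-1,1\}$ gives $z_C\le\frac12$. It also gives $z_i=2\delta_1+2\delta_2$, where each $\delta_l$ is a difference of two entries of $p$ whose arguments coincide. The corresponding IQCs are $-\delta_l^2\ge0$. The inequality $1-z_i\ge-2\delta_1^2-2\delta_2^2$ holds for all real $\delta_1,\delta_2$, so it is a certificate.

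Conversely, suppose $u$ guarantees $z_0\le1$, as it does if it has certificates. The choice $\varphi=-|\cdot|$ gives $|u_i|\ge\frac34$. A clause falsified by the signs of $u$ would then have $z_C\ge\frac98$. Hence these signs satisfy the formula. ∎

Such a nonlinearity can still be treated through its sector bound. Its incremental inequalities between *past* signals can be added to (9) without affecting joint convexity.

## VII. Implementation

Offline, one designs $K$, for example by [5], and chooses $N_c$. Online, one measures $y_t$, updates $\mathcal V$, solves (11) and applies $u_{t|t}$. The feedback $K$ is not optimized online. The SDP is much larger than the problem in [1], and we have not studied computation times.

**Remark 3 (Bounded memory).** The size of (9) grows with $t$. One may instead keep only some runs of consecutive instants, the last of which ends at $t$. Each run gets its own initial state $\chi$, bounded in norm by means of (4). All pairs of a time-invariant block still form one group. The lifted true trajectory satisfies these constraints, so the smaller LMI gives a valid bound, although (10) is lost. Constraint satisfaction is preserved if the shifted plan is used whenever the smaller problem is infeasible.

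**Example 1.** Fixed multipliers can lose an arbitrarily large factor, in two ways.

First, take $m$ scalar blocks of type (N), with $q=u$, $z=\sum_ip^i$ and $t=T=0$. With scalings $\lambda_i>0$, condition (5) reads

$$\beta\ge\sum_i\Big(\lambda_iu_i^2+\frac1{4\lambda_i}\Big).$$

Its optimal value, and hence that of (9), is $\|u\|_1$. If the ratios of the $\lambda_i$ are fixed offline, the best bound is $(\sum_i\lambda_i^{-1})^{1/2}(\sum_i\lambda_iu_i^2)^{1/2}$. On the coordinate axis with the largest $\lambda_i$, this is at least $\sqrt m\,\|u\|_1$.

Second, take one scalar time-invariant block of type (N), with $K=0$ and

$$x_{k+1}=p_k,\qquad q_k=u_k\equiv1,\qquad z_k=x_k,\qquad y_k=x_k+d_k .$$

The nominal prediction of $z_{t+1}$ in [1] is zero, and the radius does not depend on the measured values. Since $\Delta=1$ is admissible, the radius is at least $1$ at all times. On a consistent lifted trajectory with $t\ge1$, the difference $p_t-p_{t-1}$ is an impulse response coefficient, so its norm is at most $\rho^t$. Our tube for $z_{t+1}$ therefore lies within $\gamma_d+\rho^t$ of $y^{\rm m}_t$.

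## Appendix

For signals $q,p$ on $\mathbb I_{[0,T]}$, extended by zero to negative times, define

$$\Gamma_{jk}(q,p)=\sum_{l\ge1}\rho^{2l}\big(\langle q_{j-l},q_{k-l}\rangle-\langle p_{j-l},p_{k-l}\rangle\big),\qquad j,k\in\mathbb I_{[0,T+1]}.$$

**Lemma 1.** For a block of type (N), consider the condition

$$\Gamma\succeq0\quad\text{(time-invariant)},\qquad\Gamma_{kk}\ge0\ \ \forall k\quad\text{(time-varying)}.\tag{15}$$

Every real or lifted trajectory satisfies (15). Conversely, real signals that satisfy (15) are a trajectory of a real uncertainty of the declared class. Signals with at least $T+2$ columns that satisfy (15) are a lifted trajectory.

*Proof.* A lifted block satisfies (2), as follows by summing $\rho^{-2k}(\|r_k\|^2-\|s_k\|^2)\ge0$. Condition (2) says that $\Gamma_{kk}\ge0$.

If the block is LTI and $g\in\mathbb R^{T+2}$, then $\tilde q_l=\sum_jg_jq_{l+j}$ and $\tilde p_l=\sum_jg_jp_{l+j}$ form a trajectory that starts at $l=-T-1$. By (2),

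$$g^\top\Gamma g=\sum_{l\le-1}\rho^{-2l}\big(\|\tilde q_l\|^2-\|\tilde p_l\|^2\big)\ge0 .$$

For the converse, note the identity

$$\rho^{-2}\Gamma_{j+1,k+1}+\langle p_j,p_k\rangle=\Gamma_{jk}+\langle q_j,q_k\rangle .$$

In the time-invariant case, choose rows $\zeta_k$ with $\langle\zeta_j,\zeta_k\rangle=\Gamma_{jk}$. Then $\zeta_0=0$ and $\langle s_j,s_k\rangle=\langle r_j,r_k\rangle$. Hence $r_k\mapsto s_k$ extends to one linear contraction.

In the time-varying case, take $\zeta_k=\sqrt{\Gamma_{kk}}\,e$. Then $\|s_k\|=\|r_k\|$, which gives a contraction for each $k$.

For real signals, the same construction with $\zeta_k\in\mathbb R^{T+2}$ gives a state-space realization of a real operator that satisfies (2). ∎

We have $\Gamma(qe,pe)=\Gamma(q,p)$, and for type (P) the $E_v$ may be multiples of $I$. Thus every real trajectory lifts, as claimed in Section II.

**Lemma 2.** The pairs of a group satisfy $s_j=U(r_j)$ and $b_k=U^*(a_k)$ for one map $U$ as in Definition 1 if and only if $\sigma\ge0$ for all its multipliers (8). Here $U^*$ is the adjoint of $U$.

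*Proof.* For type (N), we use [18, Theorem 3.1]. It states that, given matrices $X,Y,X',Y'$, there is a matrix $U$ with $\|U\|_2\le1$, $Y=UX$ and $Y'=U^\top X'$ if and only if

$$Y^\top Y\preceq X^\top X,\qquad Y'^\top Y'\preceq X'^\top X',\qquad X^\top Y'=Y^\top X' .$$

Take the vectorized $r_j,s_j,a_k,b_k$ as the columns of $X,Y,X',Y'$. The three conditions hold exactly when (8a) is nonnegative for all $\Lambda,\tilde\Lambda,\Xi$.

For type (P), the required relation is $\mathbf s=\sum_vW_v\mathbf rE_v$. The multipliers (8b) form the dual cone of

$$\mathcal C=\Big\{\sum_v[I;W_v]R_v[I;W_v]^\top-\operatorname{diag}(0,S):\ R_v\succeq0,\ S\succeq0\Big\}.$$

This cone is closed, because the upper left block of an element bounds the $R_v$, and then the lower right block bounds $S$. So all $\sigma$ are nonnegative if and only if the Gram matrix of $[\mathbf r;\mathbf s]$ lies in $\mathcal C$.

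Suppose the relation holds, and put $R_v=\mathbf rE_v\mathbf r^\top$. Then $\mathbf r\mathbf r^\top=\sum_vR_v$ and $\mathbf s\mathbf r^\top=\sum_vW_vR_v$. Moreover, $\mathbf s$ is the block row $(W_v\mathbf rE_v^{1/2})_v$ times the block column $(E_v^{1/2})_v$, and the latter is an isometry. Thus $\mathbf s\mathbf s^\top\preceq\sum_vW_vR_vW_v^\top$, and the Gram matrix lies in $\mathcal C$.

Conversely, let the Gram matrix lie in $\mathcal C$. Form the block rows $\hat{\mathbf r}=(R_v^{1/2})_v$ and $\hat{\mathbf s}=(W_vR_v^{1/2})_v$. The Gram matrix of $[\hat{\mathbf r};\hat{\mathbf s}]$ dominates that of $[\mathbf r;\mathbf s]$. Therefore

$$[\mathbf r;\mathbf s]=[\hat{\mathbf r};\hat{\mathbf s}]\,Y\qquad\text{for some }Y=[Y_1;\dots;Y_{n_V}],\ \|Y\|_2\le1 .$$

From $\mathbf r\mathbf r^\top=\hat{\mathbf r}\hat{\mathbf r}^\top$ we get $\hat{\mathbf r}(I-YY^\top)=0$, that is, $\hat{\mathbf r}=\mathbf rY^\top$. It follows that $\mathbf s=\sum_vW_v\mathbf rY_v^\top Y_v$ and $\mathbf r(I-Y^\top Y)=0$. Take $E_v=Y_v^\top Y_v$, and add $I-Y^\top Y$ to $E_1$. ∎

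**Lemma 3.** Let $\mathcal V$ be a subspace, $\mathcal M$ a convex cone of quadratic forms, and $\ell$ a quadratic form. Let $\mathcal X$ be the set of matrices $\xi$ of any width whose columns lie in $\mathcal V$, whose first row $e$ has unit norm, and which satisfy $\sigma(\xi)\ge0$ for all $\sigma\in\mathcal M$. If $\mathcal X$ is nonempty and bounded, then

$$\max_{\xi\in\mathcal X}\ell(\xi)=\inf\{\beta:\ \beta e^2-\ell-\sigma\ge0\text{ on }\mathcal V\text{ for some }\sigma\in\mathcal M\}.$$

*Proof.* Identify quadratic forms with symmetric matrices. Let $\mathcal S$ be the sum of $\mathcal M$ and the cone of forms that are nonnegative on $\mathcal V$. Its dual cone $\mathcal K$ is closed. The Gram matrices of $\mathcal X$ are exactly the elements $Z\in\mathcal K$ with $Z_{11}=1$. This set is compact, so the maximum $h$ exists.

Boundedness also implies $Z_{11}>0$ on $\mathcal K\setminus\{0\}$. Hence the form $e^2$ lies in the interior of $\mathcal K^*=\operatorname{cl}\mathcal S$, and $he^2-\ell\in\mathcal K^*$. For $\beta>h$, the form $\beta e^2-\ell$ thus lies in the interior of $\operatorname{cl}\mathcal S$. By convexity, it lies in $\mathcal S$.

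Conversely, evaluating a feasible inequality on the columns of a maximizer and summing gives $\beta\ge h$. ∎

*Proof of Theorem 1.* The true trajectory lifts to a consistent one, which proves the last claim. Lifting the true past and continuing it by Assumption 2 shows that consistent trajectories exist for every plan.

*Step 1: $h^{\rm IQC}=h_{T|t}$.* Apply Lemma 3 with the variables $[e;d_{-1};\dots;d_T;p_0;\dots;p_T]$. Take the subspace defined by the measurements and the form $\ell=\langle\omega e,z_T\rangle$. Let $\mathcal M$ be generated by the dimension-free IQCs and the forms $\gamma_k^2e^2-\|d_k\|^2$.

Every consistent trajectory gives an element of $\mathcal X$. Conversely, take an element of $\mathcal X$ and pad it with zero columns to width at least $T+2$. The forms $\langle\Lambda,\Gamma\rangle$ with $\Lambda\succeq0$, diagonal for a time-varying block, are dimension-free IQCs. So are the forms (8b) for groups that consist of forward pairs on $\mathbb I_{[0,T]}$. By Lemmas 1 and 2, the element is a consistent trajectory.

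Assumption 2 bounds all signals of such a trajectory uniformly on $\mathbb I_{[0,T]}$. Hence Lemma 3 applies, and the supremum $h_{T|t}$ is attained. The inequality in Lemma 3 is the homogeneous version of (5). The two are equivalent by scaling and continuity, since the points with $e\ne0$ are dense in the subspace.

*Step 2: an adjoint identity.* Suppose that (3), with inputs $u_ke$, and (6) hold on $\mathbb I_{[t,T]}$. Suppose also that $s_k=U_k(r_k)$ and $b_k=U_k^*(a_k)$ there. Pairing (3) with (6) gives

$$
\begin{aligned}
&\langle\eta_{k+1},\chi_{k+1}\rangle+\langle b_k,r_k\rangle+\langle\omega_ke,z_k\rangle\\
&\qquad=\langle\eta_k,\chi_k\rangle+\langle a_k,s_k\rangle+\langle f^d_k,d_k\rangle+\langle f^u_k,u_ke\rangle .
\end{aligned}
$$

Since $\langle b_k,r_k\rangle=\langle a_k,s_k\rangle$, summing over $k$ yields

$$\omega^\top z_Te^\top=\ell_u(\xi).\tag{16}$$

*Step 3: $h^{\rm LMI}=h_{T|t}$.* Now let $\mathcal X$ be defined by the variables $\xi$ and the subspace $\mathcal V$ of Section III. Let $\mathcal M$ be generated by the multipliers (8) and the disturbance bounds.

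Given a consistent trajectory, solve (6) backward together with $b_k=U_k^*(a_k)$. Each step requires inverting $(I-DU_k)^*$, which Assumption 2 permits. By Lemma 2, the result is a point $\xi\in\mathcal X$, and it satisfies (16).

Conversely, let $\xi\in\mathcal X$. Lemma 2 provides one map per group. Together these form a lifted uncertainty on $\mathbb I_{[0,T]}$, with $s_k=U_k(r_k)$ for $k<t$ and $b_k=U_k^*(a_k)$ for $k\ge t$. Continue (3) from $\chi_t$ with this uncertainty, the disturbances in $\xi$ and the planned inputs. The resulting trajectory is consistent, because $y_t$ depends only on $x_t$ and $d_t$. Again (16) holds.

Therefore $h_{T|t}=\sup_{\mathcal X}\ell_u$. The maps $U_k$ and $(I-DU_k)^{-1}$ are uniformly bounded, so the forward and backward recursions show that $\mathcal X$ is bounded. Lemma 3 gives $h_{T|t}=h^{\rm LMI}$. ∎

*Proof of Theorem 2.* By Theorem 1, the constraints of (11) are equivalent to $h_{T|t}(\omega,u)<1$. Split a consistent trajectory into its response to $(d_k)_{k\ge0}$ and its response to $(x_0,u)$. Assumption 3 and (4) give, for each standard unit vector $\omega$,

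$$h_{T|t}(\omega,u)\le1-\mu+c\Big(\rho^T\bar x_0+\sum_{j=0}^T\rho^{T-j}\|u_j\|\Big).\tag{17}$$

Take a feasible plan at time $t$. The shifted plan has the same input sequence, and a new measurement can only remove consistent trajectories. Hence $h_{T|t+1}\le h_{T|t}<1$ for $T\in\mathbb I_{[t+1,t+N_c-1]}$. For $T=t+N_c$, the bound (17) and the choice of $N_c$ give $h_{T|t+1}<1$. So the shifted plan is feasible. The constraints with $T=t$ imply $z_t\le1$, which proves part 1.

In part 2, the selected costs satisfy $J_{t+1}\le J_t-\|u_t\|^2$. Thus $\sum_t\|u_t\|^2\le N\bar u^2$. Put

$$\pi_t=\rho^t\bar x_0+\sum_{j<t}\rho^{t-j}\|u_j\| .$$

By (17), the zero plan is feasible once $c\pi_t<\mu$, and it is selected from then on. Young's inequality gives $\|\pi\|_{\ell_2}\le(\bar x+\sqrt N\bar u)/(1-\rho)$. So $u_t=0$ for all $t\ge\bar t$, where

$$\bar t=\Big(\frac{c(\bar x+\sqrt N\bar u)}{\mu(1-\rho)}\Big)^2 .$$

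If $c\bar x_0<\mu$, then $u\equiv0$. Otherwise $\bar u\le c\bar u\bar x_0/\mu$. In both cases,

$$\sum_{j\le t}\rho^{t-j}\|u_j\|\le\bar t\,\rho^{t-\bar t}\,c\bar u\bar x_0/\mu .$$

Applying (4) to the lifted true trajectory proves (12). ∎

*Proof of Theorem 3.* Take a maximizing consistent trajectory. Keep its lifted uncertainty, and set all $d_k$ to zero, including $d_{-1}$. By linearity and (4), this changes $y_k$ and $z_k$ by at most $\varepsilon_k$ in norm.

Split each signal $X$ of the new trajectory as $X=X'e+X^\perp$, where $X'=Xe^\top$. The signals $X'$ solve (1) with $x_0=\hat x_0$, $d=0$ and input $u$. They satisfy both claimed estimates. It remains to show that $(q',p')$ comes from a real uncertainty.

The signals $X^\perp$ solve (1) with zero initial state, disturbance and input. So $q^\perp$ is the nominal LTI response to $p^\perp$. By the gain assumption, the first part of the proof of Lemma 1 applies with input and output exchanged. This gives $\Gamma(q^\perp,p^\perp)\preceq0$. By orthogonality,

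$$\Gamma(q',p')=\Gamma(q,p)-\Gamma(q^\perp,p^\perp)\succeq\Gamma(q,p).$$

Since $(q,p)$ satisfies (15), so does $(q',p')$. Lemma 1 provides the real uncertainty. ∎

*Proof of Theorem 4.* Fix $n$ and define

$$\phi_k=[u_k;\dots;u_{k-n+1}],\qquad \nu=nn_u,\qquad \varepsilon=c_1\gamma_d+c_2\rho^n,\qquad c_3=\frac{2c}{1-\rho}.$$

For a time-invariant lifted uncertainty, the map from $u$ to $\omega^\top z_ke^\top$ is a convolution. By (4), its $l$-th coefficient has norm at most $c\rho^l$. Stack the first $n$ coefficients into $\vartheta$, so that $\|\vartheta\|\le c_3/2$. For $k\ge n$, (4) gives

$$|\omega^\top z_ke^\top-\vartheta^\top\phi_k|\le c\Big(\rho^n\bar x+\frac{\rho^n\bar u+\gamma_d}{1-\rho}\Big).$$

For $t\ge n$, take the two maximizers that define $w_t$, and let $\theta_t$ be the difference of their vectors $\vartheta$. Both trajectories have the same $y_ke^\top$ and the same inputs for $k<t$. Their values of $\omega^\top z_ke^\top$ therefore differ by at most $2\|H_d\|_2\gamma_d$. We obtain

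$$\|\theta_t\|\le c_3,\qquad |\theta_t^\top\phi_k|\le\varepsilon\ \ (n\le k<t),\qquad w_t\le|\theta_t^\top\phi_{t+j}|+\varepsilon .\tag{18}$$

The sequence $\phi_k$ is bounded in $\mathbb R^\nu$. Hence $\min_{n\le k<t}\|\phi_{t+j}-\phi_k\|\to0$, since otherwise it would have an infinite subsequence with pairwise distances bounded away from zero. By (18), $\limsup_tw_t\le2\varepsilon$. Letting $n\to\infty$ proves (13).

For the count, consider the instants $t\ge n$ that violate (14). Select them greedily as $t_1<t_2<\dots$ with $t_{i+1}>t_i+j$. Each selected instant accounts for at most $j+1$ violations. Put $\psi_i=\phi_{t_i+j}$, $\alpha=1/(2\nu)$, and

$$S_1=(\varepsilon/c_3)^2I,\qquad S_{i+1}=(1-\alpha)S_i+\alpha\psi_i\psi_i^\top .$$

The matrix $S_i$ is a convex combination of $S_1$ and the $\psi_l\psi_l^\top$ with $l<i$, and $t_l+j<t_i$ for these $l$. So (18) gives $\theta_{t_i}^\top S_i\theta_{t_i}\le\varepsilon^2$. A violation of (14) gives $|\theta_{t_i}^\top\psi_i|>\sqrt{6\nu}\,\varepsilon$. By the Cauchy–Schwarz inequality, $\psi_i^\top S_i^{-1}\psi_i>6\nu$. Consequently,

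$$\det S_{i+1}\ge(1-\alpha)^\nu(1+6\alpha\nu)\det S_i\ge2\det S_i .$$

On the other hand, $\|\psi_i\|^2\le n\bar u^2$ and $\varepsilon/c_3\ge\bar u\rho^n$. Hence $S_i\preceq n\rho^{-2n}S_1$ for all $i$. At most $\nu\log_2(n\rho^{-2n})$ instants can therefore be selected. Multiplying by $j+1$ and adding the instants $t<n$ gives the stated count. ∎
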